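# VERIFICATION AND OPTIMIZATION IN GENERAL INTEGER PROGRAMMING: A COMPLETENESS THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimization over the integer vectors of a polytope. The polytope is given by a list of linear constraints, which may contain auxiliary continuous variables not occurring in any objective function. We assume that optimality of a given solution for any given linear function can be verified in polynomial time, and that an initial vertex of the integer hull is known together with a function it uniquely minimizes. For binary vectors, these assumptions make optimization easy. For general integer vectors, Chubanov gave a pseudopolynomial algorithm and asked whether a polynomial bound is possible. We prove that the problem is complete for the class PromiseUEOPL. Hence, in this setting, efficient verification always implies efficient optimization if and only if the end of a unique potential line can be found in polynomial time.

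**Key words:** integer programming, verification oracle, simplex method, extended formulation, unique end of potential line.

## 1. Introduction and formulation of the main result

Let $P\subset\mathbb R^n$ be a polytope and $S=P\cap\mathbb Z^n$. Given $c\in\mathbb Z^n$, we study the problem

$$\min\{c^Tx: x\in S\}.\tag{1.1}$$

The polytope is described by a list of rational constraints:

$$P=\{x: Ax+A'z\le b\text{ for some real vector }z\}.\tag{1.2}$$

The variables $z$ serve only to describe $P$. Membership in $S$ can be tested by linear programming.

To *verify* $x\in S$ for $y\in\mathbb Q^n$ means to decide whether $x$ minimizes $y$ over $S$. As in Chubanov [5], an instance also contains a vertex $x^0$ of $conv(S)$, an integer vector $c^0$ whose only minimizer over $S$ is $x^0$, and a positive integer $\Delta$ with

$$\|x'-x''\|_\infty\le\Delta\quad\text{for all }x',x''\in S.\tag{1.3}$$

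A class of instances *admits efficient verification* if one polynomial-time algorithm verifies every $x\in S$ for every $y\in\mathbb Q^n$ in every instance of the class.

The simplex method of [5] solves (1.1) with a number of verifications that is polynomial in $\Delta$ and the input size. That paper asks whether $\Delta$ can be replaced by $\log\Delta$, even for polyhedra given by a list of constraints. Once the list is given, an algorithm with unlimited time needs no oracle, so we read this as a question about running time. We answer it for descriptions (1.2) in terms of the following problem.

**The line problem.** We are given Boolean circuits $Succ,Pred:\{0,1\}^k\to\{0,1\}^k$ and $V:\{0,1\}^k\to\{0,\dots,T\}$. It is promised that there is a sequence of at least two strings, called the *line*, with these properties:

- The line starts at the zero string, where $V=0$, and $V$ strictly increases along it.
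- $Succ$ and $Pred$ move one step forward and backward along the line.
- $Succ$ fixes the last string, $Pred$ fixes the first, and both fix every string outside the line.

The task is to find the last string.

This is the promise version of Unique End of Potential Line, which defines the class PromiseUEOPL of Fearnley, Gordon, Mehta, and Savani [7]. A polynomial algorithm for it would solve P-matrix linear complementarity problems, parity games, and simple stochastic games in polynomial time [7]. No such algorithm exists if sufficiently secure indistinguishability obfuscation and one-way permutations exist [3, 10].

Our main result is the following.

**Theorem 1.1.**

(a) *For every class admitting efficient verification, (1.1) reduces in polynomial time to the line problem.*

(b) *There is a class admitting efficient verification such that the line problem reduces in polynomial time to (1.1) on this class. In the instances produced, $\Delta$ is at most $T^2$ times a polynomial in the size of the circuits. The reduction also supplies $x^1\in S$ such that the end of the line can be recovered from any $x\in S$ with $c^Tx<c^Tx^1$, and such an $x$ exists.*

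**Corollary 1.1.** *Problem (1.1) is polynomially solvable on every class admitting efficient verification if and only if the line problem is polynomially solvable.*

*Moreover, suppose that an algorithm with a verification oracle and queries of polynomial size solves all instances (1.1)–(1.3) in time $\Delta^\gamma$ times a polynomial, for a constant $\gamma\ge0$. Then the line problem is solvable in time $T^{2\gamma}$ times a polynomial.*

*Proof.* The first statement combines (a) and (b). For the second, run the algorithm on the instances of (b) and answer its queries by the verification algorithm of that class. ∎

Thus a polynomial oracle algorithm ($\gamma=0$) would solve the line problem in polynomial time. Any $\gamma<1/2$ would improve the exponent of $T$ obtained by walking along the line. The last part of (b) shows that a single augmentation step, that is, finding any solution better than a given one, can be as hard as the whole problem.

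For binary problems the situation is different. Schulz, Weismantel, and Ziegler [16] proved that augmentation and optimization are polynomially equivalent, and Schulz [14] showed that verification is equivalent to both. For general integer variables, polynomial algorithms are known under stronger assumptions: a directed augmentation oracle (Schulz and Weismantel [15]) or an oracle for optimal values (Orlin, Punnen, and Schulz [12]).

Known negative results concern particular kinds of algorithms. Disser and Skutella [6] and Fearnley and Savani [8] showed that it is hard to predict the behavior of specific pivot rules. Black [4] constructed lattice polytopes with small coordinates in which monotone paths must be exponentially long. Theorem 1.1(b) applies to all algorithms, including those that leave the 1-skeleton.

Part (a) rests on the procedure of [5] for crossing a facet of a normal cone. The new work is in part (b). Encoding a line in an arbitrary finite set is easy. The difficulty is that $S$ must contain every integer vector of its convex hull, so that an algorithm can jump close to the optimum and explore the boundary there. We build a hull whose vertices near the optimum all encode the end of the line, while the other nearby integer vectors lie strictly inside and reveal nothing. The construction uses the reflection technique of Ben-Tal and Nemirovski [2] and Kaibel and Pashkovich [11], and a divisibility test for circuits in the style of Gennaro, Gentry, Parno, and Raykova [9].

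## 2. Main notation and notions used

The Euclidean norm is $\|\cdot\|$, the unit vectors are $\mathbf e^i$, and $\mathbf 1$ is the all-one vector. Congruences between vectors are componentwise. For continued fractions and Hermite normal forms, see [13].

We need three tools for writing descriptions of the form (1.2). The first is due to Balas [1].

**Proposition 2.1.** *Given finitely many bounded linear systems, one can construct in polynomial time a description (1.2) of the convex hull of the union of their projections onto a common set of variables.*

The second tool describes a parabola together with digits of its argument. Let $N$ be a positive even integer, let $r,\ell\ge0$ be integers, and put $N_h=2^{r-h-1}N$. For $|\xi|\le2^rN$ define

$$\xi_0=\xi,\qquad \xi_{h+1}=|\xi_h|-N_h\quad(h=0,\dots,r),\qquad \rho(\xi)=\xi_{r+1}.$$

Let $\beta_h(\xi)$ be $1$ if $\xi_h\ge0$ and $0$ otherwise. For $h\le r$ we have $\xi_h\equiv\pm\xi\pmod N$. Hence

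$$|\xi_h|\ \ge\ dist(\xi,N\mathbb Z)=N/2-|\rho(\xi)|.$$

If $\xi\notin N\mathbb Z$, the $h$th of the $r$ binary digits of $\lfloor|\xi|/N\rfloor$, counted from the left, is $1$ exactly when an even number of $\beta_1(\xi),\dots,\beta_h(\xi)$ are zero.

Let $\mathcal R$ be a set of integers of absolute value at most $N/2-\ell$. The *folding system* has variables $z_0,\dots,z_{r+1}$, $\nu$, $\beta_0,\dots,\beta_r\in[0,1]$, and a probability vector $(\lambda_\rho)_{\rho\in\mathcal R}$. Its constraints are

$$z_{h+1}+N_h\ge z_h+2\ell(1-\beta_h),\qquad z_{h+1}+N_h\ge -z_h+2\ell\beta_h\qquad(h=0,\dots,r),$$

$$z_{r+1}=\sum_\rho\rho\lambda_\rho,\qquad \nu=\sum_\rho\rho^2\lambda_\rho+\sum_{h=0}^r(2N_hz_{h+1}+N_h^2).$$

**Lemma 2.1.** (i) *If $\rho(\xi)\in\mathcal R$, the folding system has a solution with $z_0=\xi$, $\nu=\xi^2$, $\beta=\beta(\xi)$, and $\lambda_{\rho(\xi)}=1$.*

(ii) *Every solution satisfies, for every $\xi$ with $|\xi|\le2^rN$,*

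$$\nu-2\xi z_0+\xi^2\ \ge\ \sum_\rho\lambda_\rho(\rho-\rho(\xi))^2+4\ell\cdot dist(\xi,N\mathbb Z)\cdot\|\beta-\beta(\xi)\|_1 .$$

For the third tool, recall that a *branching program* is an acyclic digraph with one source. Each inner node reads an input bit and has one outgoing arc for each value of this bit. The sinks are labelled by outputs.

**Lemma 2.2.** *Let a function $g$ be computed by a branching program with $M$ nodes. There is a bounded linear system of polynomial size, whose variables include a vector $\beta$ with components in $[0,1]$ and a probability vector $\Phi$ on the outputs, such that:*

(i) *for binary $\beta$ there is a solution with $\Phi_{g(\beta)}=1$;*

(ii) *every solution satisfies $\Phi_\chi\le M\|\beta-\beta'\|_1$ for every binary $\beta'$ and every output $\chi\ne g(\beta')$.*

Both lemmas are proved in the appendix.

## 3. Procedure for following a line segment in both directions

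This section prepares the proof of Theorem 1.1(a). Put $d=c-c^0$; we may assume $d\ne0$. Define

$$D=\|d\|_1\Delta,\quad E=2D\Delta+1,\quad G=E^nD,\quad y(s)=c^0+(E^{-1},\dots,E^{-n})^T+sd.$$

A *difference* is a nonzero vector $x'-x''$ with $x',x''\in S$. A *tie* of a difference $v$ is a number $s$ with $y(s)^Tv=0$.

**Lemma 3.1.** *The only minimizer of $y(0)$ is $x^0$. The function $y(1)$ has exactly one minimizer, and it solves (1.1). Every tie is a fraction with denominator at most $G$, different from $0$ and $1$. Differences with a common tie are parallel.*

*Proof.* Every nonzero integer vector $v$ with $\|v\|_\infty<E$ satisfies $0<|\sum_iE^{-i}v_i|<1$. Hence $y(0)^Tv$ and $y(1)^Tv$ are nonzero, and they have the signs of $(c^0)^Tv$ and $c^Tv$ whenever these are nonzero. This proves the statements about $s=0$ and $s=1$.

If $v$ has a tie $s$, then $d^Tv\ne0$ and $s=-y(0)^Tv/d^Tv$, which bounds the denominator. If $v'$ has the same tie, put $v''=(d^Tv')v-(d^Tv)v'$. Then $\|v''\|_\infty<E$ and $y(0)^Tv''=0$, so $v''=\mathbf0$. ∎

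Let $H$ be the smallest power of two exceeding $2G^2$, and put

$$s_\tau=(2\tau+1)/H\qquad(\tau=0,\dots,H/2-1).$$

No $s_\tau$ is a tie, so $y(s_\tau)$ has a unique minimizer $x_\tau$. Distinct ties differ by at least $G^{-2}$, so each interval $[s_\tau,s_{\tau+1}]$ contains at most one. There are no ties in $[0,s_0]$ or $[s_{H/2-1},1]$. Thus $x_0=x^0$, and $x_{H/2-1}$ solves (1.1).

The following is a variant of Procedure 3.1 in [5]. Put $\eta=1/(2\Delta GH)$.

**Procedure 3.1.**

**Input:** $\tau$ and $x_\tau$. **Output:** $x_{\tau+1}$.

1. If $x_\tau$ minimizes $y(s_{\tau+1})$, return $x_\tau$.
2. Find the largest $s^*\in[s_\tau,s_{\tau+1}]$ such that $x_\tau$ minimizes $y(s^*)$.
3. For each $i$, find the largest $s^i\in[s_\tau,s_{\tau+1}]$ such that $x_\tau$ minimizes $y(s^i)+\eta\mathbf e^i$.
4. Let $g$ be the primitive integer vector that is a positive multiple of $(s^1-s^*,\dots,s^n-s^*)$.
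5. Return $x_\tau+\mu g$, where $\mu$ is the largest integer for which this vector is in $S$.

**Lemma 3.2.** *Procedure 3.1 is correct and runs in polynomial time, given efficient verification. One can also compute $x_{\tau-1}$ from $\tau$ and $x_\tau$ in polynomial time.*

*Proof.* Suppose $v=x_{\tau+1}-x_\tau\ne\mathbf0$. Then $d^Tv<0$, and $s^*$ is the tie of $v$.

At either endpoint of $[s_\tau,s_{\tau+1}]$, every difference $v'$ satisfies $|y(s)^Tv'|\ge1/(GH)>\eta\Delta$. Adding $\eta\mathbf e^i$ therefore changes none of these signs. By Lemma 3.1, only differences parallel to $v$ change sign inside the interval. It follows that

$$s^i=s^*+\eta v_i/|d^Tv|,$$

so $g$ is a positive multiple of $v$.

The numbers $s^*$ and $s^i$ have denominators at most $G/\eta$, so bisection and continued fractions find them exactly. The integers $\mu\ge0$ with $x_\tau+\mu g\in S$ form an interval. It ends at $x_{\tau+1}$, because this vector is a vertex of $conv(S)$. Hence Step 5 is a binary search.

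Reversing the parameter $s$ gives the second statement. ∎

## 4. An integer program with hidden vertices

Fix an instance of the line problem. In this section, "polynomial" means polynomial in its size.

Let $r\ge2$ be the smallest integer with $2^r>T$. For $0\le\tau<2^r$, the *key* $\kappa_\tau$ is the last string of the line with $V\le\tau$. The key $\kappa_0$ is the zero string, and $\kappa_{2^r-1}$ is the end of the line.

A string lies on the line exactly if $Succ$ or $Pred$ moves it. Therefore a circuit of polynomial size decides, given $(\tau,\kappa)$, whether $\kappa=\kappa_\tau$. From $\tau$ and $\kappa_\tau$ we can also compute $\kappa_{\tau\pm1}$.

**A code for the keys.** Write the deciding circuit with $K-1$ NAND gates, where $K>r$. Let $\mathbb F$ be a field of characteristic two with $q$ elements, $4K<q\le8K$. Fix distinct $\zeta_1,\dots,\zeta_K\in\mathbb F$, and let $\Pi$ be the monic polynomial of degree $K$ with these roots.

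An *assignment* $\omega$ gives a bit to every input and every gate. It defines polynomials $X_\omega,Y_\omega,Z_\omega$ of degree less than $K$:

- at $\zeta_g$ with $g<K$, their values are the two inputs and the output of gate $g$;
- at $\zeta_K$, their values are $0$, $0$, and the output of the circuit.

Thus $\omega$ is an accepting computation if and only if $\Pi$ divides $X_\omega Y_\omega+Z_\omega+1$.

Let $\Theta_\tau$ be the polynomial whose coefficients are the $r$ digits of $\tau$. Define $\Theta_\omega$ in the same way from the first $r$ inputs of $\omega$. For a polynomial $Q$ of degree less than $K$ and $\alpha\in\mathbb F\setminus\{0\}$, form the *symbol*

$$\sigma=\big(X_\omega(\alpha),\ Y_\omega(\alpha),\ Z_\omega(\alpha)+Q(\alpha)\Pi(\alpha),\ \Theta_\omega(\alpha)\big)\in\mathbb F^4.$$

Encode $\sigma$ by the list $sim(\sigma)$ of the values of all $q^4-1$ nonzero $\mathbb F_2$-linear functions at $\sigma$. The encodings of distinct symbols differ in exactly $q^4/2$ positions.

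Concatenating these *blocks* over all $\alpha$ gives a binary word of odd length

$$m=(q-1)(q^4-1).$$

The word depends $\mathbb F_2$-linearly on $(\omega,Q)$. Let $\mathcal C$ be the linear code of all such words. Block $\alpha$ *passes for* $\tau$ if its symbol satisfies

$$\sigma_1\sigma_2+\sigma_3=1,\qquad\sigma_4=\Theta_\tau(\alpha).$$

**Lemma 4.1.** (i) *For each $\tau$, exactly one word $a^\tau\in\mathcal C$ passes in all blocks. Every other word of $\mathcal C$ fails in more than half of the blocks.*

(ii) *Given $\tau$, one can in polynomial time recognize $a^\tau$, and compute either of $a^\tau$ and $\kappa_\tau$ from the other.*

(iii) *Every nonzero word of $\mathcal C$ has at least $m/4$ ones. A word in $\mathcal C+\mathbf1$ differs in at least $m/4$ positions from every concatenation of blocks $sim(\sigma)$.*

*Proof.* Suppose that at least half of the blocks pass, hence at least $2K$. The polynomials $X_\omega Y_\omega+Z_\omega+Q\Pi+1$ and $\Theta_\omega-\Theta_\tau$ have degree less than $2K$, so both vanish. Then $\omega$ is the computation on input $(\tau,\kappa_\tau)$, and $Q$ is the corresponding quotient. Conversely, this pair passes in every block. This proves (i).

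Any preimage $(\omega,Q)$ of $a^\tau$ contains $\kappa_\tau$, and a preimage is found by linear algebra. The other two tasks in (ii) are direct computations.

A nonzero word has a nonzero symbol in more than half of the blocks, by the same degree bound. The complement of a block differs from any block in at least $q^4/2-1$ positions. These two facts give (iii). ∎

**The lattice.** We first work with the lattice

$$\Lambda=\{(u,t)\in L\times\mathbb Z:\ t\equiv u_1\pmod 2\},$$

where $L$ consists of all $u\in\mathbb Z^m$ such that

$$u\equiv j\mathbf1+2a\pmod4\quad\text{for some }j\in\mathbb Z,\ a\in\mathcal C.$$

At the end we change coordinates to obtain $\mathbb Z^{m+1}$. Define the *excess* $exc(u,t)=t-\|u\|^2$. For $p\in\mathbb R^m$, define the affine function

$$f_p(u,t)=t-2p^Tu+\|p\|^2=exc(u,t)+\|u-p\|^2.$$

All components of a vector in $L$ have the same parity, and $m$ is odd. Therefore **the excess of a lattice point is even, and never equals $m$.**

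**Parameters.** Let $M$ be a polynomial bound specified below, and put

$$\ell=mM,\qquad N=8\ell(m+1),\qquad R=(2^r-1)N,\qquad t_{\max}=2mR^2.$$

The *depth* of $u$ is $\delta(u)=R-\|u\|_\infty$. An *offset* is a number $o=8\ell s+j$ with $0\le s\le m$ and $0\le j\le3$; note that $o<N$. For $\delta(u)\ge0$ put

$$\tau_o(u)=2^r-1-\max_i\lfloor|u_i-o|/N\rfloor .$$

This is an index of a key, and

$$|\tau_o(u)-\delta(u)/N|\le2.\tag{4.1}$$

If no $u_i-o$ is a multiple of $N$, then $\Theta_{\tau_o(u)}(\alpha)$ is a function of the bits $\beta_h(u_i-o)$. To compute it, one takes parities, finds the largest of $m$ binary numbers, and applies Horner's rule. This requires storing only a constant number of indices and field elements. So a branching program of polynomial size, independent of $N$, computes the function. Let $M$ bound the number of nodes of these programs.

Finally, put $\varphi(\rho)=\max\{0,\ |\rho|-N/2+2\ell\}$.

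**The polytope.** Let $P$ be the convex hull of the *inner* and *outer pieces* defined next, and let $S=P\cap\Lambda$. Each piece *marks* certain vectors $u\in L$ with nonnegative even *weights*. We then call $(u,\|u\|^2+\text{weight})$ a *marked point*.

There is one inner piece for each offset $o$. It is the projection onto $(u,t)$ of the following system.

**(P1)** We require $\|u\|_\infty\le R-1$. For each $i$, take a folding system with $z_0=u_i-o$, where $\mathcal R$ consists of all even integers of absolute value at most $N/2-\ell$. Its other variables carry the superscript $i$.

**(P2)** We require
$$\sum_i\Big(\nu^i+2ou_i-o^2+\sum_\rho\varphi(\rho)\lambda^i_\rho\Big)\le t\le t_{\max}.$$

**(P3)** For each block $\alpha$, take a probability vector $\theta_\alpha$ on the symbols with $\sigma_1\sigma_2+\sigma_3=1$. For each position $i$ in this block, we require
$$\pi_i:=\sum_{\rho\equiv2\ (\mathrm{mod}\ 4)}\lambda^i_\rho=\sum_\sigma\theta_{\alpha,\sigma}\,sim(\sigma)_i .$$

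**(P4)** For each $\alpha$, take the system of Lemma 2.2 for the program computing $\Theta_{\tau_o(u)}(\alpha)$. Its inputs are the variables $\beta^i_h$, and its output vector is $\Phi_\alpha$. For all $\chi\in\mathbb F$, we require
$$\sum_{\sigma:\ \sigma_4=\chi}\theta_{\alpha,\sigma}=\Phi_{\alpha,\chi}.$$

This piece marks $u$ if

$$\delta(u)\ge1,\qquad u\equiv o\mathbf1+2a^{\tau_o(u)}\pmod4,\qquad|\rho(u_i-o)|\le N/2-\ell\ \text{ for all }i.$$

The weight is $\sum_i\varphi(\rho(u_i-o))$. Observe that the system can be written down without knowing any key.

There is one outer piece for each $j\in\{0,2\}$, each index $i$, and each sign. It marks every $u\equiv j\mathbf1\pmod4$ with $\delta(u)\ge0$, with weight

$$\max\{0,\ R-4-j\mp u_i\}\ \ge\ \delta(u)-6.\tag{4.9}$$

The piece is the convex hull of its marked points and their copies at height $t_{\max}$.

Let $\psi_j$ be the piecewise linear interpolation of the square at $j+4\mathbb Z$. The breakpoint of the weight lies in $j+4\mathbb Z$, so the outer piece is given by

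$$\|u\|_\infty\le R-j,\qquad\sum_{i'}\psi_j(u_{i'})+\max\{0,R-4-j\mp u_i\}\le t\le t_{\max}.$$

A folding system with $N=4$, $\ell=0$, $\mathcal R=\{-2,2\}$, and sufficiently many levels describes $\psi_0$ exactly. Indeed, Lemma 2.1(i) supplies the interpolation points, and Lemma 2.1(ii) with $\xi\equiv2\pmod 4$ supplies the chords. A shift gives $\psi_2$. By Proposition 2.1, $P$ has a description (1.2) computable in polynomial time.

The next lemma shows that marked points surround every vector of $L$ of positive depth, whatever the keys are.

**Lemma 4.2.** *Every marked point belongs to $S$. For every $u\in L$ with $\delta(u)\ge1$ there is $w\in\{-1,1\}^m$ such that $u+w$ and $u-w$ are both marked with weight zero.*

*Proof.* Marked points lie in $\Lambda$, since the weights are even, and their heights are at most $t_{\max}$. For outer pieces there is nothing more to prove.

For an inner piece, use the solutions from Lemmas 2.1(i) and 2.2(i). Since $8$ divides $N$, we have $\rho(\xi)\equiv\pm\xi\pmod4$ for integer $\xi$. Hence $\pi=a^{\tau_o(u)}$. Concentrating each $\theta_\alpha$ on the corresponding symbol of this word satisfies (P3) and (P4).

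For the second statement, let $u\equiv j\mathbf1+2a\pmod4$. Suppose first that $\delta(u)\ge2$. Each $u_i$ is at distance less than $4\ell$ from $8\ell s+N\mathbb Z$ for at most one of the $m+1$ values of $s$. Choose a value of $s$ for which this happens for no $i$, and put $\tau=\tau_{8\ell s}(u)$.

Let $w\in\{-1,1\}^m$ satisfy $w\equiv\mathbf1+2(a^\tau-a)\pmod4$. Since $2w\equiv2\cdot\mathbf1\pmod 4$, we obtain

$$u\pm w\equiv(j\pm1)\mathbf1+2a^\tau\pmod4.$$

Take the offsets $o^\pm=8\ell s+((j\pm1)\bmod4)$. Each number $(u\pm w)_i-o^\pm$ is within $4$ of $u_i-8\ell s$. It therefore lies between the same consecutive multiples of $N$, at distance at least $2\ell$ from both. So $\tau_{o^\pm}(u\pm w)=\tau$, and both vectors are marked with weight zero.

If $\delta(u)=1$, then all components of $u$ are odd. Choose $w$ with $u+w\equiv\mathbf0\pmod4$. Then $u-w\equiv2\cdot\mathbf1\pmod4$. These vectors have depths $0$ and $2$, and outer pieces mark them with weight zero. ∎

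Now we show that the fractional solutions of (P1)–(P4) create no unwanted lattice points of small excess.

**Lemma 4.3.** *Let $p\in L$ and $\delta(p)\ge1$. If a piece contains a point at which $f_p$ has a value $f<m$, then this piece marks $p$ with weight at most $f$.*

*Proof.* Consider an outer piece. Since $f_p$ is affine and increasing in $t$, the piece marks some $v$ with

$$\|v-p\|^2+\text{weight}(v)\le f<m.$$

The vector $v-p$ cannot have odd components, since then all $m$ of them would be odd. By Lemma 4.1(iii), $v-p$ is divisible by $4$; otherwise at least $m/4$ of its components would have absolute value at least $2$. So $p$ is marked. Its weight is at most $\text{weight}(v)+|v_i-p_i|\le f$.

Consider the inner piece with offset $o$, and put $\rho_i=\rho(p_i-o)$. By (P2) and Lemma 2.1(ii),

$$f\ge\sum_{i,\rho}\lambda^i_\rho\big((\rho-\rho_i)^2+\varphi(\rho)\big)+4\ell\sum_i dist(p_i-o,N\mathbb Z)\,\|\beta^i-\beta(p_i-o)\|_1.\tag{4.2}$$

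As $\rho$ and $\rho_i$ are integers, $(\rho-\rho_i)^2+\varphi(\rho)\ge\varphi(\rho_i)$. Hence

$$\sum_i\varphi(\rho_i)\le f<m\le\ell .$$

This proves the bound on the weight and shows that $|\rho_i|\le N/2-\ell$ for all $i$. It remains to prove the congruence $p\equiv o\mathbf1+2a^\tau\pmod 4$, where $\tau=\tau_o(p)$.

If the components of $p-o\mathbf1$ are odd, then all $\rho_i$ are odd, and (4.2) gives $f\ge m$. Thus $p\equiv o\mathbf1+2a\pmod4$ with $a\in\mathcal C$ or $a\in\mathcal C+\mathbf1$. Put

$$\varepsilon=\sum_i\|\beta^i-\beta(p_i-o)\|_1.$$

We have $\rho_i\equiv2a_i\pmod4$ and $dist(p_i-o,N\mathbb Z)\ge1$. So (4.2) yields

$$f\ge4\|\pi-a\|_1+4\ell\varepsilon.\tag{4.3}$$

By (P3), $\pi$ is a convex combination of concatenations of blocks $sim(\sigma)$. The distance $\|\cdot-a\|_1$ is affine on the unit cube. If $a\in\mathcal C+\mathbf1$, Lemma 4.1(iii) therefore gives $f\ge m$.

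Suppose that $a\in\mathcal C$ and $a\ne a^\tau$. Let $\sigma$ be the symbol of $a$ in a block $\alpha$ that fails for $\tau$. Either $\sigma$ is excluded from $\theta_\alpha$ by (P3), or $\sigma_4\ne\Theta_\tau(\alpha)$. In the second case, (P4) and Lemma 2.2(ii) give $\theta_{\alpha,\sigma}\le M\varepsilon$.

So each failing block contributes at least $(q^4/2)\max\{0,1-M\varepsilon\}$ to $\|\pi-a\|_1$. More than $(q-1)/2$ blocks fail, and (4.3) gives

$$f\ge m(1-M\varepsilon)+4\ell\varepsilon\ge m.$$

This contradiction proves $a=a^\tau$. ∎

**Lemma 4.4.** *Let $(u,t)\in S$.*

(i) *If $\delta(u)\ge1$ and $exc(u,t)<m$, then $u$ is marked with weight at most $exc(u,t)$.*

(ii) *If $\delta(u)\ge1$ and $exc(u,t)>m$, then $(u,t)$ minimizes no function $f_p$ over $S$.*

(iii) *We have $exc(u,t)\ge0$. Every function $f_p$ attains its minimum over $S$ at a marked point.*

*Proof.* The affine function $f_u$ takes the value $exc(u,t)$ at $(u,t)$. Some piece therefore contains a point where its value is no larger. Lemma 4.3 gives (i).

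The midpoint of the two marked points in Lemma 4.2 is $(u,\|u\|^2+m)$. In case (ii), $(u,t)$ lies strictly above it, so one of these two points has a smaller value of $f_p$.

If $\delta(u)=0$, then $(u,t)$ lies in a supporting hyperplane $u_i=\pm R$ of $P$. Only outer pieces meet this hyperplane, so $(u,t)$ lies in their convex hull.

Since the excess is never $m$, these cases cover all of $S$. In each of them, $(u,t)$ lies on or above a convex combination of marked points. This proves the second part of (iii). The first part follows because $f_u\ge0$ at all marked points. ∎

Optimal solutions can also be located approximately without any key.

**Lemma 4.5.** *Let $\bar p$ be the point of $[-R,R]^m$ nearest to $p$. Every minimizer $(u,t)$ of $f_p$ over $S$ satisfies $\|u-\bar p\|^2\le9m$.*

*Proof.* On $S$ we have

$$f_p(u,t)\ge\|u-p\|^2\ge\|u-\bar p\|^2+\|\bar p-p\|^2.$$

Let $v$ be a vector of $4\mathbb Z^m$ nearest to $\bar p$. It lies in the box, $\|v-\bar p\|^2\le4m$, and $v_i=\bar p_i$ whenever $\bar p_i\ne p_i$.

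If $\delta(v)=0$, then $v$ is marked with weight zero, and the value of $f_p$ at this marked point is at most $4m+\|\bar p-p\|^2$. Otherwise $p=\bar p$, and Lemma 4.2 gives a marked point over $v+w$ with value at most $9m$. ∎

We can now describe the verification algorithm. The point to be verified either is rejected at once, or supplies the keys needed to verify it.

**Procedure 4.1.**

**Input:** $(u,t)\in S$ and a rational linear function $(y',y_t)$. **Output:** whether $(u,t)$ minimizes it over $S$.

1. If $y_t\le0$, answer yes exactly when the value at $(u,t)$ equals $y_tt_{\max}-R\|y'\|_1$.
2. Put $p=-y'/(2y_t)$. Answer no if $\|u-\bar p\|^2>9m$, or if $\delta(u)\ge1$ and $exc(u,t)>m$.
3. If $\delta(u)\le N$, put $\tau=0$. Otherwise find an offset $o$ with $u\equiv o\mathbf1+2a^{\tau_o(u)}\pmod4$, put $\tau=\tau_o(u)$, and recover $\kappa_\tau$.
4. Compute the keys whose indices are within $5$ of $\tau$.
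5. Minimize $f_p$ over the marked points over vectors $v$ with $\|v-\bar p\|_\infty\le m$. For an inner piece with offset $o'$, consider only vectors with $|\tau_{o'}(v)-\tau|\le5$. Answer yes exactly when $f_p(u,t)$ equals this minimum.

**Lemma 4.6.** *Procedure 4.1 is correct and runs in polynomial time.*

*Proof.* Step 1 is correct because $P\subset[-R,R]^m\times(-\infty,t_{\max}]$ and all corners of the box at height $t_{\max}$ belong to $S$. For $y_t>0$, the given function has the same minimizers as $f_p$. Step 2 is then justified by Lemmas 4.4(ii) and 4.5.

Suppose that Step 3 is reached with $\delta(u)>N$. By Lemma 4.4(i), $u$ is marked with weight less than $m$. Outer weights are at least $\delta(u)-6\ge m$, so an inner piece marks $u$. We try all $4(m+1)$ offsets and apply Lemma 4.1(ii). In both cases of Step 3 we know $\kappa_\tau$, and $|\tau-\delta(u)/N|\le2$.

By Lemma 4.4(iii), some marked point minimizes $f_p$. Its vector $v$ satisfies $\|v-\bar p\|\le3\sqrt m\le m$ and $\|v-u\|\le6\sqrt m\le N$. If it comes from an inner piece, then (4.1) gives $|\tau_{o'}(v)-\tau|\le5$. So Step 5 computes the true minimum.

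For the running time of Step 5, fix a piece. If it is inner, also fix the value of $\tau_{o'}(v)$ and a coordinate attaining the maximum in its definition. The word $a^{\tau_{o'}(v)}$ is known from Step 4. All conditions on $v$ now concern single coordinates, and the objective is a sum over the coordinates. Each coordinate has at most $2m+1$ candidate values. ∎

**Proof of Theorem 1.1.** (a) We use the notation of Section 3. The strings of the line encode the pairs $(\tau,x_\tau-x^0)$, with $V=\tau$. One feasibility test and one verification decide whether a given string is of this form. Lemma 3.2 provides $Succ$ and $Pred$, and we let them fix all other strings. These polynomial-time algorithms can be converted into circuits in polynomial time. The last string contains a solution of (1.1).

(b) Take the set $S$ of Section 4, with objective $t$. The three circuits are kept as part of the instance; for example, they can be stored in the coefficients of a redundant inequality. Lemma 4.6 shows that the resulting class admits efficient verification.

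The marked point $x^0=(R\mathbf1,mR^2)$ is the only zero on $S$ of the nonnegative function $f_{R\mathbf1}$. It is therefore a vertex, and we take $c^0=(-2R\mathbf1,1)$.

Lemma 4.2 with $u=\mathbf0$ gives two points $(\pm w,m)\in S$. The lattice point $x^1=(\mathbf0,m+1)$ lies between their midpoint and $(\mathbf0,t_{\max})$. So $x^1\in S$, and it is not optimal.

Let $(u,t)\in S$ be better than $x^1$, that is, $t\le m$. By Lemma 4.4(iii), $\|u\|^2\le m$, so $\delta(u)>N$. The excess is even and at most $m$, hence less than $m$. As in Lemma 4.6, an inner piece marks $u$, and we can find its offset $o$ and the key $\kappa_{\tau_o(u)}$. Since $|u_i-o|<N$ for all $i$, we have $\tau_o(u)=2^r-1$. This key is the end of the line.

It remains to pass to integer coordinates. Put $n=m+1$. Since $4\mathbb Z^n\subset\Lambda\subset\mathbb Z^n$, the dual lattice lies between $\mathbb Z^n$ and $\frac14\mathbb Z^n$. Its Hermite normal form gives a basis with entries in $[0,1]$, computable in polynomial time. The matrix with these basis vectors as rows maps $\Lambda$ onto $\mathbb Z^n$.

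In the new coordinates, $S$ is the set of all integer vectors of a polytope (1.2), and $c$ and $c^0$ are integer vectors. We can take $\Delta=nt_{\max}$, which is at most $T^2$ times a polynomial. ∎

## 5. Conclusions

For integer programs described by (1.2) with a known initial vertex, optimization under efficient verification has exactly the complexity of the line problem. Unless that problem is polynomially solvable, the equivalence of verification, augmentation, and optimization known for binary variables fails for general integer variables.

The hard instances use auxiliary continuous variables, and verification is required only for linear functions of the integer variables. We have not settled the case of a list of constraints without auxiliary variables.

## Appendix

**Proof of Lemma 2.1.** (i) Take $z_h=\xi_h$ for all $h$. The inequalities hold because $z_{h+1}+N_h=|\xi_h|$ and $|\xi_h|\ge\ell$. The equation $\nu=\xi^2$ follows by summing the identities

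$$\xi_h^2=\xi_{h+1}^2+2N_h\xi_{h+1}+N_h^2.$$

(ii) For $h=0,\dots,r+1$, put

$$G_h=\sum_\rho\rho^2\lambda_\rho+\sum_{g=h}^r(2N_gz_{g+1}+N_g^2)-2\xi_hz_h+\xi_h^2.$$

Then $G_0$ is the left-hand side of the claimed inequality, and $G_{r+1}=\sum_\rho\lambda_\rho(\rho-\rho(\xi))^2$. Using $|\xi_h|=\xi_{h+1}+N_h$, we obtain

$$G_h-G_{h+1}=2|\xi_h|(z_{h+1}+N_h)-2\xi_hz_h\ \ge\ 4\ell\,|\xi_h|\,|\beta_h-\beta_h(\xi)|.$$

The inequality is the first folding constraint if $\xi_h\ge0$, and the second otherwise. Now sum over $h$ and use $|\xi_h|\ge dist(\xi,N\mathbb Z)$. ∎

**Proof of Lemma 2.2.** Send one unit of flow from the source to the sinks, and let $\Phi_\chi$ be the flow reaching the sinks labelled $\chi$. At a node reading bit $i$, bound the flow on the arc for value $1$ by $\beta_i$, and the flow on the arc for value $0$ by $1-\beta_i$. For binary $\beta$, the computation path is a feasible flow. This proves (i).

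For (ii), decompose the flow into paths. A path ending at an output other than $g(\beta')$ uses an arc inconsistent with $\beta'$. There are at most $M$ such arcs, and each carries at most $\|\beta-\beta'\|_1$. ∎
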